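# Lifting the exponential cone: an obstruction to closed-form projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection onto the exponential cone is computed by solving a transcendental equation. We ask whether this can be avoided by writing the cone as a linear image of an affine slice of another closed convex cone, of any dimension, whose Euclidean projection has a closed form. Closed forms may use semialgebraic operations, exponentials, logarithms, arctangents, and sines and cosines of bounded angles. The answer is no, for a general reason: every closed set with such a formula for its Euclidean distance function is subanalytic. In contrast, a representation of the desired kind exists, in dimension 15, once the argument of the exponential is confined to a bounded interval.

**keywords:** *projection, exponential cone, conic lift, elementary function, eikonal equation, subanalytic set.*

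## 1 Introduction

First-order methods for conic optimization, such as SCS [15], access a cone through its Euclidean projection. For the nonnegative, quadratic and semidefinite cones this is an algebraic operation. The situation is different for the *exponential cone*,

$$K_{\exp}=\operatorname{cl}\{(t,s,r)\in\mathbb R^3\mid s>0,\ t\ge s\exp(r/s)\}.\tag{1}$$

Friberg [9] showed that, apart from a few explicit cases, the projection of $(t_0,s_0,r_0)$ is a multiple of $(\exp(\rho),1,\rho)$, where $\rho$ is the unique root in an explicit bracket of

$$h(\rho)=\frac{(\rho-1)r_0+s_0}{\rho^2-\rho+1}\exp(\rho)-\frac{r_0-\rho s_0}{\rho^2-\rho+1}\exp(-\rho)-t_0.\tag{2}$$

A modeler is not obliged to hand this particular cone to the solver, however. Any *lift* [10],

$$K_{\exp}=\pi(\mathcal K\cap L),\tag{3}$$

with $\mathcal K$ a closed convex cone, $L$ an affine subspace and $\pi$ a linear map, leads to an equivalent problem in which one projects onto $\mathcal K$ instead. Power cones with rational exponents, for instance, lift to products of quadratic cones, where a projection costs only square roots. This raises the question addressed here. *Is there a lift (3) for which the projection onto $\mathcal K$ is given by a finite formula in the usual transcendental functions?*

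We prove that there is none. Formulas may contain arbitrary semialgebraic operations, exponentials, logarithms, arctangents, and sines and cosines of bounded angles. The proof rests on a theorem that needs neither cones nor convexity: if the Euclidean distance to a closed set is given by such a formula, then the set is subanalytic. It follows that such sets always satisfy Hölderian error bounds on bounded regions, and that a power cone has a lift of the desired kind exactly when its exponent is rational.

The obstruction lies entirely in the limits $\rho\to\pm\infty$, which are also the numerically difficult cases in [9]. We show that the part of $K_{\exp}$ on which $r/s$ lies in a given interval has a lift with closed-form projection if and only if the interval is bounded. Thus no argument that examines only a bounded stretch of the exponential curve can settle the question.

Previous work on the projection is algorithmic. Besides [9], it includes the optimality conditions of [16] and the reduction to two scalar equations for general perspective cones in [4]. That no closed form is known is recorded, e.g., in [18]. Lindstrom, Lourenço and Pong [14] proved that Hölderian error bounds can fail for $K_{\exp}$, and developed tools to work around its implicitly given projection. Our theorem shows that the first of these features forces the second. As for lifts, semialgebraic cones can approximate $K_{\exp}$ very well [8], but cannot represent it, by the Tarski–Seidenberg theorem. We know of no earlier result on lifts over transcendental cones with closed-form projections.

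The algebraic part of the proof uses the theorems of Ax [2] and Rosenlicht [17], organized by the predimension method from the model theory of exponentiation [12]. Jaoui and Kirby [11] give recent applications of that method to solvability in finite terms. The final integration along an arc is modeled on proofs of the Łojasiewicz gradient inequality, as in [13].

The results are stated in Section 2. Section 3 removes redundant operations from a formula, Section 4 deforms the formula that remains, and Section 5 uses these deformations to bound its exponents. The lift for bounded intervals is constructed in Section 6.

## 2 Elementary lifts

**Definition 2.1.** A map $\mathbb R^n\to\mathbb R^k$ is *elementary* if it is obtained by finitely many compositions from semialgebraic maps and the univariate functions $\exp$, $\log$, $\arctan$ and $\tan$. Here $\log$ and $\tan$ are set to zero outside $(0,\infty)$ and $(-\pi/2,\pi/2)$, respectively.

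An *elementary lift* of a closed set $S$ is a representation $S=\operatorname{cl}\pi(\mathcal K\cap L)$, with $\pi,\mathcal K,L$ as in (3), in which the Euclidean projection onto $\mathcal K$ is elementary.

The semialgebraic maps may be discontinuous and may have arbitrary real coefficients. Branching, eigenvalue decompositions and real roots of polynomials are therefore all allowed, as are sine and cosine on bounded intervals. Allowing another inner product on the space of $\mathcal K$ gives nothing new, as it can be absorbed in a linear change of variables.

We call a set or function *definable* if it is globally subanalytic, that is, definable over the real field with restricted analytic functions. We use the following standard facts [5, 7].

- Definability is preserved by first-order constructions, including images, closures, suprema and derivatives.
- Definable sets and functions admit finite analytic cell decompositions, and definable families admit definable choice functions.
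- A univariate definable function has a convergent Puiseux expansion, with finitely many negative powers, as its argument $s$ tends to $0^+$. Thus it is either zero near $0^+$ or asymptotic to $cs^q$ with $c\neq0$ and $q\in\mathbb Q$.

In particular, bounded definable arcs have finite length. Let $d_C$ denote the Euclidean distance to $C$.

**Theorem 2.2.** *Let $C\subseteq\mathbb R^n$ be nonempty and closed. If $d_C$ is elementary, then $C$ is subanalytic, that is, its intersection with every ball is definable.*

The proof occupies Sections 3–5. We first draw the consequences.

**Corollary 2.3.** *Let the closed sets $C_1,\dots,C_k$ have elementary distance functions and nonempty intersection $C$. On every bounded set there is an error bound $d_C\le M\max_i d_{C_i}^{\,\theta}$ with $M,\theta>0$.*

*Proof.* The functions $d_C$ and $\max_i d_{C_i}$ are continuous and subanalytic, and have the same zeros. The claim is Łojasiewicz's inequality [3, Theorem 6.4]. □

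**Corollary 2.4.** *Every set with an elementary lift is definable. In particular, the power cone $\{x,y\ge0,\ x^\alpha y^{1-\alpha}\ge|z|\}$, $0<\alpha<1$, has an elementary lift if and only if $\alpha$ is rational.*

*Proof.* An elementary projection gives an elementary distance function. By Theorem 2.2, the intersection of $\mathcal K$ with the unit ball is definable. By homogeneity so is $\mathcal K$, and hence so is $\operatorname{cl}\pi(\mathcal K\cap L)$. For irrational $\alpha$, the function $x^\alpha$ has no Puiseux expansion at $0^+$. For rational $\alpha$, the power cone and its projection are semialgebraic. □

For $-\infty\le\underline\rho<\overline\rho\le\infty$, let

$$K[\underline\rho,\overline\rho]=\operatorname{cl}\{(t,s,r)\mid s>0,\ t\ge s\exp(r/s),\ \underline\rho\le r/s\le\overline\rho\}.$$

**Theorem 2.5.** *The cone $K[\underline\rho,\overline\rho]$ has an elementary lift if and only if $\underline\rho$ and $\overline\rho$ are both finite. In particular, $K_{\exp}$ has no elementary lift.*

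*Proof.* The slice $s=1$ determines the exponential function between $\underline\rho$ and $\overline\rho$. This function is not asymptotic to a power of $|r|$ at either infinity, so necessity follows from Corollary 2.4. Sufficiency is shown in Theorem 6.2. □

The negative conclusion extends to the relative entropy cone and to the dual and polar cones, which are linearly isomorphic to $K_{\exp}$.

Two features of Theorem 2.2 are essential. First, angles must be bounded. The periodic tangent yields the floor function, and with it a formula for the distance to $\{0,1,\frac12,\frac13,\dots\}$.

Second, the norm matters. The convex set $\{|x|\le\frac14,\ y\ge\exp(-1/|x|)\}$, with $\exp(-1/0)=0$, is not subanalytic. Its lower boundary has slope less than one, however, so its $\ell_1$-distance function is the elementary function $|x-\bar x|+[\exp(-1/|\bar x|)-y]_+$. Here $\bar x$ is $x$ clipped to $[-\frac14,\frac14]$, and $[\cdot]_+$ is the positive part.

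## 3 Reduced formulas

We need two results on fields of characteristic zero. Transcendence degree is written $\operatorname{td}$, and is taken over $\mathbb C$ unless indicated.

*Ax's theorem* [2, Theorem 3]. Let a field have derivations $D_l$ with common field of constants $\mathcal C$. Suppose that $b_1,\dots,b_k$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, and that $D_lz_i=z_iD_lb_i$ with $z_i\ne0$. Then $\operatorname{td}_{\mathcal C}\mathcal C(b,z)\ge k+\operatorname{rank}(D_lb_i)$.

*Rosenlicht's lemma* [17, Proposition 4]. Let $\mathcal C\subseteq E$ be fields and let $w_i\in\mathcal C$ be $\mathbb Q$-linearly independent. If $\sum_i w_i\,\mathrm dz_i/z_i+\mathrm dv=0$ in the module of differentials $\Omega_{E/\mathcal C}$, then every $z_i$ is algebraic over $\mathcal C$.

Assume from now on that $d_C$ is elementary. Analytic cell decomposition also holds when the unrestricted exponential is adjoined to the restricted analytic functions [6]. Hence there are finitely many connected open cells $U$, with dense union in $\mathbb R^n$, on which all intermediate results of the formula are analytic. We may assume that each argument of $\log$ or $\tan$ stays inside, or stays outside, its natural domain on $U$, and that $d_C$ is zero or positive throughout $U$.

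Fix a cell on which $\phi=d_C$ is positive. There $\phi$ solves the eikonal equation $\|\nabla\phi\|=1$. Consequently the derivation $D=\nabla\phi\cdot\nabla$ satisfies

$$Dx=\nabla\phi,\qquad D\phi=1,\qquad D\nabla\phi=0.\tag{4}$$

We work inside the fraction field of the complex-valued analytic functions on $U$.

A *tower* is a list of real analytic functions $a_1,\dots,a_m$ on $U$ and constants $\kappa_j\in\{1,\mathrm i\}$ with the following properties, where

$$z_j=\exp(\kappa_ja_j),\qquad E_j=\mathbb C(x,a_1,z_1,\dots,a_j,z_j).$$

1. For each $j$, either $a_j$ is algebraic over $E_{j-1}$ (an *exponential step*) or $z_j$ is (a *logarithmic step*).
2. If $\kappa_j=\mathrm i$, then $a_j$ is bounded.
3. The functions $\kappa_ja_j$ are $\mathbb Q$-linearly independent modulo constants.
4. The function $\phi$ is algebraic over $E_m$.

The formula supplies a tower. Take for $a_j$ the successive arguments of $\exp$ and $\tan$ and the values of $\log$ and $\arctan$, with $\kappa_j=\mathrm i$ in the trigonometric cases. The output of a semialgebraic map is algebraic over its inputs. A step violating property 3 adds only algebraic elements and can be deleted. By induction, the partial derivatives of elements algebraic over $E_j$ are again algebraic over $E_j$.

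For a finite-dimensional $\mathbb Q$-space $B$ of analytic functions modulo constants, let $E_B$ be the relative algebraic closure of $\mathbb C(x,b,\exp b:b\in B)$. Let $F_B$ be that of $E_B(\phi,\nabla\phi)$, and put

$$\Delta_0(B)=\operatorname{td}E_B-n-\dim B,\qquad \Delta(B)=\operatorname{td}F_B-n-\dim B.$$

Then $0\le\Delta_0\le\Delta$. Indeed, if $B$ has Jacobian rank $k$, Ax's theorem gives transcendence degree at least $\dim B+k$ before $x$ is adjoined. There are $n-k$ independent combinations of the partial derivatives that annihilate $B$, so adjoining $x$ adds at least $n-k$.

Both $\Delta_0$ and $\Delta$ are submodular, since transcendence degree is. The spaces on which either one vanishes are therefore closed under intersection. The span of the $\kappa_ja_j$ in a tower has $\Delta=0$, so there is a least space with $\Delta=0$. We call it the *hull*. It does not change when $U$ is replaced by a smaller connected open set, because the new hull is a subspace of the old one and restriction preserves $\Delta$.

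**Lemma 3.1.** *There is a tower for which the $\kappa_ja_j$ form a basis of the hull. It satisfies $Da_j=0$ for all $j$.*

*Proof.* Let $B$ be the hull. Starting from any tower, let $A_j$ be the span of $\kappa_1a_1,\dots,\kappa_ja_j$, and put $B_j=B\cap A_j$. Since $\Delta_0(A_j)=\Delta_0(B)=0$, we have $\Delta_0(B_j)=0$. Also $E_B=F_B$, so $\phi\in E_B$.

Whenever $B_j\ne B_{j-1}$, choose $b\in B_j\setminus B_{j-1}$. By uniqueness the hull is closed under complex conjugation, so $b$ can be chosen real or purely imaginary. In the latter case it is bounded, by property 2.

Suppose that step $j$ is exponential. Then $b\in E_{A_{j-1}}$ and $\exp b\notin E_{A_{j-1}}$. The extension $E_{B_j}/E_{B_{j-1}}$ has transcendence degree one. If $b$ were not in $E_{B_{j-1}}$, then $\exp b$ would be algebraic over $E_{B_{j-1}}(b)\subseteq E_{A_{j-1}}$, a contradiction. Logarithmic steps are treated by exchanging $b$ and $\exp b$. The chosen elements thus form a tower.

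On a small ball, and for small $t$, consider $\Psi_t(x)=x+t\nabla\phi(x)$. By (4), composition with $\Psi_t$ maps $\mathbb C(x,\phi,\nabla\phi)$ onto itself. It therefore preserves $\Delta$ and maps $B$ onto $B$. Fix $b\in B$. As $B$ is countable, $\nabla(b\circ\Psi_t)$ is the same function for uncountably many $t$, and by analyticity for all small $t$. Differentiating in $t$ shows that $Db$ is constant.

Now let $B'=\{b\in B\mid Db=0\}$ and $k=\dim B/B'$, and let $\mathcal C$ be the field of constants of $D$. Both $\nabla\phi$ and $x-\phi\nabla\phi$ have entries in $\mathcal C$, so $F_{B'}$ is algebraic over $\mathcal C(\phi)$. If $k>0$, Ax's theorem for $D$ shows that $B$ and $\exp B$ generate a field of transcendence degree at least $k+1$ over $\mathcal C$, hence at least $k$ over $\mathcal C(\phi)$. Then $\Delta(B')\le\Delta(B)=0$, contradicting minimality. □

We fix this tower. Thus every exponential and logarithm that the formula really needs is constant along the normal lines of $C$.

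The field $E=E_m(\phi,\nabla\phi)$ has transcendence degree $n+m$. By property 1, the forms

$$\mathrm dx_1,\dots,\mathrm dx_n,\qquad \omega_j=\frac{\mathrm dz_j}{\kappa_jz_j}-\mathrm da_j\quad(1\le j\le m)$$

span $\Omega_{E/\mathbb C}$, and so are a basis. Let $\partial_1,\dots,\partial_n,\delta_1,\dots,\delta_m$ be the dual derivations of $E$. The $\partial_i$ are the ordinary partial derivatives. One may think of $\delta_j$ as varying the constant of integration in step $j$.

These derivations commute with one another, since the forms are closed, and with complex conjugation, since the forms are real. Moreover, $\delta_j$ annihilates every element algebraic over $E_{j-1}$. For each $\psi\in E$,

$$\mathrm d\psi=\nabla\psi\cdot\mathrm dx+\sum_{k=1}^m(\delta_k\psi)\,\omega_k.\tag{5}$$

**Lemma 3.2.** *The elements $w_k=\kappa_k^{-1}\delta_k\phi$, $1\le k\le m$, are $\mathbb Q$-linearly independent.*

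*Proof.* Suppose $\sum q_kw_k=0$ with $0\ne q\in\mathbb Q^m$. The nonzero derivation $\delta=\sum q_k\kappa_k^{-1}\delta_k$ annihilates $x$ and $\phi$, hence also $\nabla\phi$. Extend it to $F_B$, where $B$ is the hull, and let $\mathcal C$ be its field of constants.

On the hyperplane $B'=\{\sum r_k\kappa_ka_k\mid r\in\mathbb Q^m,\ r\cdot q=0\}$ we have $\delta\exp b=(\exp b)\,\delta b$. Let $B''=\{b\in B'\mid\delta b=0\}$ and $l=\dim B'/B''$. Then $F_{B''}\subseteq\mathcal C$. Also $\operatorname{td}_{\mathcal C}F_B\ge l+1$, by Ax's theorem if $l>0$ and because $\delta\neq0$ if $l=0$. Hence

$$\operatorname{td}F_{B''}\le n+m-l-1=n+\dim B'',$$

contradicting minimality of the hull. □

## 4 Deformations of a formula

Our aim is to show that every $a_j$ is bounded on bounded parts of $U$. To prepare an induction, fix an index $j$ with $\kappa_j=1$ and a number $R>0$, which will bound the earlier steps. Put

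$$g=\begin{cases}a_j&\text{if step $j$ is exponential,}\\ z_j+1/z_j&\text{if step $j$ is logarithmic,}\end{cases}\qquad u=1+g^2.$$

It suffices to bound $u$. Note that $Dg=0$, and that $\delta_kg=0$ for $k\ge j$.

Write $\phi_\alpha=\delta_j^{\alpha_j}\cdots\delta_m^{\alpha_m}\phi$. Subfields of a finitely generated extension are finitely generated, so we can choose $N\ge1$ such that every $\phi_\alpha$ lies in $\mathbb R(f)$, where

$$f=(\phi_\alpha)_{|\alpha|\le N}.$$

**Lemma 4.1.** *If step $j$ is exponential, there are $\chi_\alpha\in\mathbb R(f)$, $|\alpha|\le N$, such that $\sum_\alpha\chi_\alpha\delta_k\phi_\alpha$ equals $1$ for $k=j$ and $0$ for $k>j$.*

*Proof.* Otherwise, linear algebra gives a derivation $\delta=\delta_j+\sum_{k>j}v_k\delta_k$, with $v_k\in\mathbb R(f)$, that annihilates $f$. Its field of constants $\mathcal C$ contains $E_{j-1}$, $\phi$ and $w_j,\dots,w_m$. In $\Omega_{E/\mathcal C}$, equation (5) for $\phi$ becomes

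$$\sum_{k\ge j}w_k\frac{\mathrm dz_k}{z_k}-\mathrm d\Big(\sum_{k\ge j}\kappa_kw_ka_k\Big)=0.$$

By Lemma 3.2 and Rosenlicht's lemma, $z_j$ is algebraic over $\mathcal C$, so $\delta z_j=0$. But $\delta a_j=0$ and $\omega_j(\delta)=1$ give $\delta z_j=z_j$. □

### 4.1 Branches

Let $\mathcal A\subseteq E$ be the real algebra generated by

$$x,\quad \phi,\quad g,\quad\text{and}\quad a_k,\ \operatorname{Re}z_k,\ \operatorname{Im}z_k\quad(k<j),$$

together with all their derivatives under $\partial_1,\dots,\partial_n,\delta_j,\dots,\delta_m$. Choose a finitely generated subalgebra $\mathcal A_0$ that contains the listed elements and has the same fraction field. For a suitable nonzero $\Theta\in\mathcal A_0$, the algebra $\mathcal B=\mathcal A_0[1/\Theta]$ has the following properties.

(a) It is the coordinate ring of a smooth variety on which $z_1,\dots,z_{j-1}$ do not vanish. It is stable under the derivations just listed, and so contains $\mathcal A$.

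(b) At every point, $\omega_1,\dots,\omega_{j-1}$ are independent, and the listed derivations span their common kernel. On this kernel $\mathrm df$ has a constant rank $\ell$.

(c) Every $\mathbb C$-algebra homomorphism from $\mathcal B\otimes\mathbb C$ to an algebraically closed field extends to a fixed finitely generated algebra $\mathcal B'\subseteq E$. This algebra contains all $a_k$ and $z_k^{\pm1}$, and (5) holds in $\Omega_{\mathcal B'/\mathbb C}$ for the entries of $f$.

Each property is obtained by inverting finitely many elements. For (b), a derivation of the fraction field that annihilates $\omega_1,\dots,\omega_{j-1}$ extends to $E$, and so is a combination of the listed derivations. Property (c) is the generic extension property of finitely generated domains [1, Proposition 5.23].

The real points of this variety that satisfy

$$|a_k|<R,\qquad z_k=\exp(\kappa_ka_k)\qquad(k<j)\tag{6}$$

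form a definable analytic manifold, whose tangent spaces are the kernels in (b). Let $\mathcal X$ be the union of its Zariski dense connected components. No nonzero element of $\mathcal B$ vanishes on a nonempty open subset of $\mathcal X$.

A *branch* is an injective homomorphism from $\mathcal A$ into the real analytic functions on a connected open subset of $\mathbb R^n\times\mathbb R^{m-j+1}$, with coordinates $(x,c)$. It must preserve $x$, turn $\partial_i$ and $\delta_k$ into $\partial/\partial x_i$ and $\partial/\partial c_k$, and satisfy (6). Thus a branch is a tuple of functions obeying exactly the algebraic differential equations that hold in $\mathcal A$. On every branch, $g$ and the $a_k$ with $k<j$ are independent of $c$, and

$$\|\nabla\phi\|=1,\qquad\nabla\phi\cdot\nabla g=\nabla\phi\cdot\nabla a_k=0\quad(k<j).\tag{7}$$

Gradients always refer to $x$.

Each $p\in\mathcal X$ gives a branch near $(x(p),0)$, by following the commuting flows of the derivations from $p$. Conversely, evaluating a branch gives a point of $\mathcal X$ on the dense set where $\Theta\ne0$. Consequently,

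$$\text{the values of any finite tuple from }\mathcal A\text{ on a branch are limits of its values on }\mathcal X.\tag{8}$$

### 4.2 Uniform estimates

Assume $\mathcal X\neq\emptyset$. The definable set $Y=f(\mathcal X)$ has dimension $\ell$. Call a definable subset of $Y$ *thin* if it has smaller dimension. Since $f$ has constant rank, this holds exactly when its preimage has empty interior. In particular, a polynomial $P$ with $P(f)\neq0$ in $E$ has a thin zero set.

Remove a thin set to obtain an analytic manifold $Y_0\subseteq Y$ that is open in $\operatorname{cl}Y$. We also require that the rational expressions in $f$ for $\delta_jf,\dots,\delta_mf$, and for the $\chi_\alpha$ if step $j$ is exponential, have nonvanishing denominators on $Y_0$.

The derivations $\delta_j,\dots,\delta_m$ then descend to commuting analytic vector fields on $Y_0$. Write $y\mapsto h\cdot y$ for their joint local flow, and $\Phi(y,h)$ for the $\phi$-coordinate of $h\cdot y$. On a branch with $f(x,0)\in Y_0$ we have

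$$f(x,h)=h\cdot f(x,0),\qquad\phi(x,h)=\Phi(f(x,0),h).\tag{9}$$

These formulas continue the branch, without changing $u$, to a ball of parameters $h$. The radius of this ball is locally uniform in the value $f(x,0)$ and does not otherwise depend on the branch.

**Lemma 4.2.** *For $y\in Y_0$ there are arbitrarily small $h_1,\dots,h_\ell$ such that the functions $\eta_\nu=\Phi(\cdot,h_\nu)$ are coordinates on $Y_0$ near $y$. On every branch, $\|\nabla(\eta_\nu\circ f)\|=1$ wherever $f$ is near $y$. In particular, $\nabla f$ is bounded there, uniformly over all branches.*

*Proof.* For $|\alpha|\le N$, the derivative $\partial_h^\alpha\Phi(\cdot,0)$ is the coordinate of $Y_0$ indexed by $\alpha$. A tangent vector annihilated by $\mathrm d_y\Phi(y,h)$ for all small $h$ is therefore zero, which gives the $h_\nu$. The gradient identity is (7) on the continued branch (9). □

The next estimate uses the fact that a real symmetric matrix has real eigenvalues.

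**Lemma 4.3.** *For $y\in Y_0$ there are $\tau,M>0$ with the following property. Let a branch have $f(x_0,0)=y$, and put $\xi=\nabla\phi(x_0,0)$. Then $t\mapsto f(x_0+t\xi,0)$ continues to an analytic curve $\gamma:[-\tau,\tau]\to Y_0$ with $\|\gamma'\|,\|\gamma''\|\le M$. For all but finitely many of these $t$, some branch takes the values*

$$x=x_0+t\xi,\qquad f=\gamma(t),\qquad u=u(x_0)$$

*at one point.*

*Proof.* Let $S=\nabla^2\phi(x_0,0)$ and $\Psi_t(x,c)=(x+t\nabla\phi(x,c),c)$. For complex $t$ with $\det(I+tS)\ne0$, the map $\Psi_t$ is locally invertible at $(x_0,0)$. Define holomorphic germs at $(x_0+t\xi,0)$ by

$$\phi^t=(\phi+t)\circ\Psi_t^{-1},\qquad g^t=g\circ\Psi_t^{-1},\qquad a_k^t=a_k\circ\Psi_t^{-1}\quad(k<j).$$

The local fibers of $(t,x,c)\mapsto\Psi_t(x,c)$ are the integral curves of $\partial_t-\nabla\phi\cdot\nabla$. By (7), the functions $\phi+t$, $g$ and $a_k$ are constant on them. The germs above are therefore analytic continuations of the original ones, along the complex $t$-plane with finitely many points removed. They satisfy exactly the same differential equations, and for real $t$ they are branches.

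Let $\gamma(t)$ be the value of $f$ for these germs at their base point. By the chain rule, $\gamma$ is a polynomial divided by a power of $\det(I+tS)$, with degrees bounded independently of the branch. All its poles are real.

For real $t$ other than poles, $\gamma(t)\in\operatorname{cl}Y$ by (8). Choose a compact neighborhood of $y$ in $Y_0$ on which Lemma 4.2 bounds $\nabla f$. While $\gamma$ stays in this neighborhood, its derivative $(\xi\cdot\nabla) f$ is uniformly bounded. Hence there is a uniform $\tau>0$ such that $\gamma$ stays there, and has no pole, for real $|t|\le2\tau$.

After cancellation, the denominator of each entry of $\gamma$ is a product of boundedly many factors $1-t/t_i$ with $|t_i|\ge2\tau$. Each factor lies in $[\frac12,\frac32]$ on $[-\tau,\tau]$. The numerator is thus a uniformly bounded polynomial of bounded degree on that interval, so its coefficients are uniformly bounded. This bounds $\gamma''$. □

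## 5 Bounding the exponents

For $y\in Y_0$ and $\varrho>0$, consider the definable function

$$\beta(y,\varrho)=\sup\{u(p)\mid p\in\mathcal X,\ f(p)=y,\ \|x(p)\|^2<\varrho\},$$

with $\sup\emptyset=0$. We first show that it is finite for most $y$, and then that it is bounded in $y$.

**Lemma 5.1.** *The set of $y\in Y_0$ with $\beta(y,\varrho)=\infty$ for some $\varrho$ is thin.*

*Proof.* For such a $y$, choose a definable arc $p(s)$ in $\mathcal X$ on which $f=y$, $x$ is bounded, and $u\to\infty$ as $s\to0^+$. Puiseux expansion gives a homomorphism from $\mathcal B\otimes\mathbb C$ to the algebraically closed field of complex Puiseux series. Extend it to $\mathcal B'$ by (c), and evaluate differential forms on $\mathrm d/\mathrm ds$.

Call a series *integrable* if its order exceeds $-1$. Along the arc, $\mathrm df=0$, the forms $\omega_k$ with $k<j$ vanish, and $\mathrm dx$ is integrable. By Lemma 4.2, $\nabla f$ is bounded. Thus (5) shows that

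$$\sum_{k\ge j}(\delta_k\phi_\alpha)(y)\,\omega_k\quad\text{is integrable for all }|\alpha|\le N.\tag{10}$$

If step $j$ is exponential, Lemma 4.1 and (10) make $\omega_j=\dot z_j/z_j-\dot a_j$ integrable. But $\dot z_j/z_j$ has order at least $-1$, while $\dot a_j$ has order less than $-1$ because $a_j$ is unbounded. So no such $y$ exists.

If step $j$ is logarithmic, let $q_k\in\mathbb Q$ be the order of $z_k$. Then $q_j\ne0$, because $z_j+1/z_j$ is unbounded. The derivative of a Puiseux series has no term $s^{-1}$, so taking the coefficient of $s^{-1}$ in (10) for $\alpha=0$ gives

$$\sum_{k\ge j}q_kw_k(y)=0.$$

By Lemma 3.2, each of these countably many equations defines a thin set. A definable set covered by countably many thin sets is thin. □

**Theorem 5.2.** *For each $\varrho_0>0$, the function $u$ is bounded on $\{p\in\mathcal X\mid\|x(p)\|^2<\varrho_0\}$.*

*Proof.* After removing further thin sets from $Y_0$, we may assume that $\beta$ is finite, and analytic on an open definable set $G\subseteq Y_0\times(0,\infty)$ that omits only finitely many $\varrho$ for each $y$. By (8) and continuity,

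$$u\le\beta(f,\varrho)\quad\text{at every point of every branch where }(f,\varrho)\in G\text{ and }\|x\|^2<\varrho.\tag{11}$$

On $G_+=G\cap\{\beta>0\}$ put $\Lambda=\log\beta\ge0$, and write $\Lambda_\varrho\geq0$ for its derivative in $\varrho$. The proof has three parts.

(i) *Invariance.* Let $(y,\varrho)\in G_+$. The continuation (9) changes neither $x$ nor $u$, so (11) gives $\beta(h\cdot y,\varrho)\ge\beta(y,\varrho)$ for all small $h$. Thus $\delta_k\Lambda=0$ on $G_+$ for $k\ge j$.

(ii) *A gradient bound.* For $p\in\mathcal X$ with $f(p)=y$, let $v(p)\in\mathbb R^n$ be the gradient $\nabla[\Lambda(f,\varrho)]$ at $p$, with $\varrho$ held fixed. We claim that for each $(y,\varrho)\in G_+$ there is a $p\in\mathcal X$ with

$$f(p)=y,\qquad\|x(p)\|^2<\varrho,\qquad\|v(p)\|\le2\sqrt\varrho\,\Lambda_\varrho(y,\varrho)+1.\tag{12}$$

Fix small $h_\nu$ as in Lemma 4.2. Let $p$ satisfy the first two conditions, and write $x_0=x(p)$ and $\xi_\nu=\nabla(\eta_\nu\circ f)(p)$. Then

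$$v(p)=\sum_\nu\lambda_\nu\xi_\nu,\qquad\lambda_\nu=\frac{\partial\Lambda}{\partial\eta_\nu}(y,\varrho),\tag{13}$$

where the $\lambda_\nu$ do not depend on $p$.

Continue the branch of $p$ to $c=h_\nu$. There $f=h_\nu\cdot y$ and $\nabla\phi=\xi_\nu$. Let $\gamma_\nu$ be the curve that Lemma 4.3 gives at this point, and put

$$\psi_\nu(t)=\Lambda\big(\gamma_\nu(t),\ \varrho+2t\,x_0\cdot\xi_\nu+t^2\big)-\log u(p).$$

The second argument of $\Lambda$ exceeds $\|x_0+t\xi_\nu\|^2$. By (11) and Lemma 4.3, there is an interval around zero, independent of $p$, on which $\psi_\nu\ge0$ and $\psi_\nu''$ is uniformly bounded. By (i),

$$\psi_\nu(0)=\Lambda(y,\varrho)-\log u(p),\qquad\psi_\nu'(0)=\xi_\nu\cdot\big(v(p)+2\Lambda_\varrho x_0\big).$$

Now let $u(p)$ approach its supremum $\beta(y,\varrho)$. Then $\psi_\nu(0)\to0$, so nonnegativity and the bound on $\psi_\nu''$ force $\psi_\nu'(0)\to0$. By (13), $v(p)\cdot(v(p)+2\Lambda_\varrho x_0)\to0$. Eventually $\|v(p)\|^2\le2\sqrt\varrho\,\Lambda_\varrho\|v(p)\|+1$, which proves (12).

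(iii) *Integration.* Suppose the theorem fails. Since $f^{-1}(Y_0)$ is dense in $\mathcal X$, there is a definable arc $y(s)$ in $Y_0$ with $\beta(y(s),\varrho_0)\to\infty$ as $s\to0^+$.

For some $k$ and all small $s$, we have $\beta(y(s),\varrho_0+1)\le s^{-k}$. As $\beta$ is nondecreasing in $\varrho$,

$$\int_{\varrho_0}^{\varrho_0+1}\Lambda_\varrho(y(s),\varrho)\,\mathrm d\varrho\le k\log(1/s).$$

The integrand $\beta_\varrho/\beta$ is definable. Its infimum over the admissible $\varrho$ is thus a nonnegative definable function of $s$ with at most logarithmic growth. By Puiseux expansion, it is bounded.

We can therefore choose a definable $\varrho(s)\in[\varrho_0,\varrho_0+1]$, with $(y(s),\varrho(s))\in G_+$, along which $\Lambda_\varrho$ is bounded. Choose a definable $p(s)$ satisfying (12), and put $x(s)=x(p(s))$. By (b), $\dot p$ equals $\sum_i\dot x_i\partial_i$ plus a combination of $\delta_j,\dots,\delta_m$. Hence (i) gives

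$$\frac{\mathrm d}{\mathrm ds}\Lambda(y(s),\varrho(s))=v(p(s))\cdot\dot x(s)+\Lambda_\varrho\,\dot\varrho(s).$$

The coefficients on the right are bounded, and the bounded definable arc $(x(s),\varrho(s))$ has finite length. So $\Lambda(y(s),\varrho(s))$ stays bounded. This contradicts $\beta(y(s),\varrho(s))\ge\beta(y(s),\varrho_0)\to\infty$. □

*Proof of Theorem 2.2.* Fix an open ball $V$ centered at the origin, and a cell $U$ with the tower of Lemma 3.1. We show by induction that each $a_j$ is bounded on $U\cap V$.

For $\kappa_j=\mathrm i$ this is part of the definition of a tower. For $\kappa_j=1$, choose $R$ so that (6) holds on $U\cap V$. Evaluating $\mathcal B\subseteq E$ maps a dense open subset of $U\cap V$ into the manifold (6). Every nonempty open subset has Zariski dense image, because $E$ is a field of functions on $U$. The image therefore lies in $\mathcal X$. By Theorem 5.2 and continuity, $u$ is bounded on $U\cap V$, and so is $a_j$.

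Let $R$ now be a strict bound for all the $|a_k|$. Take a smooth real model of $E$ on which $x,\phi,a_k,z_k^{\pm1}$ are regular and $\omega_1,\dots,\omega_m$ are everywhere independent. Imposing (6) for all $k\le m$ gives a definable manifold of dimension $n$. The closure of its image under $(x,\phi)$ is definable, has dimension at most $n$, and contains the graph of $d_C$ over $U\cap V$.

Taking the union over all cells, and adding $\mathbb R^n\times\{0\}$, we obtain a closed definable set $Z\subseteq\mathbb R^{n+1}$ of dimension $n$. By continuity it contains the graph of $d_C$ over $V$.

Take a cell decomposition compatible with $Z$ and $V\times\mathbb R$. Over each open cell in $V$, the set $Z$ is a finite union of disjoint graphs of continuous definable functions. The continuous function $d_C$ must coincide with one of them throughout the cell. These cells are dense in $V$, so taking closures shows that $d_C$ is definable on $V$. So is its zero set $C\cap V$. □

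## 6 Finite brackets

It remains to lift $K[\underline\rho,\overline\rho]$ for finite endpoints. The building blocks are cones over spherical involutes of algebraic curves. As for classical involutes, their normal planes form an algebraic family, so the equation corresponding to (2) is algebraic even when the cone is not.

**Lemma 6.1.** *Let $b$ be analytic and elementary on a compact interval $I$, with semialgebraic derivative. Let $\varepsilon>0$ and let $k>\max_I|b|$ be an integer. There are a polynomial $P$ and analytic semialgebraic orthonormal vectors $e_1,e_2:I\to\mathbb R^3$ such that, with*

$$\sigma=-\tfrac\pi4+b-k\arctan P,\qquad p=e_1\cos\sigma+e_2\sin\sigma,\qquad p^\circ=-e_1\sin\sigma+e_2\cos\sigma,$$

*we have*

$$-\varepsilon^2(\tau-\tau_0)^2\le p^\circ(\tau)\cdot p(\tau_0)\le0\qquad(\tau,\tau_0\in I),\tag{14}$$

*and the convex cone generated by $p(I)$ is closed and has an elementary projection.*

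*Proof.* By polynomial approximation of $\tan(b/k)$, we can make $\sigma$ as close to $-\pi/4$ in $C^3(I)$ as we wish. Put $\varphi=\arctan(\varepsilon\tau)$ and $\vartheta=-\arcsin(\sigma'/\varphi')$, and define the orthonormal frame

$$e_0=(\cos\vartheta\cos\varphi,\ \cos\vartheta\sin\varphi,\ \sin\vartheta),\qquad e_1=(-\sin\varphi,\ \cos\varphi,\ 0),\qquad e_2=e_0\times e_1.$$

It is semialgebraic, because $\sigma'$ is. Since $e_1'\cdot e_2=\varphi'\sin\vartheta=-\sigma'$, we have $p'\cdot p^\circ=0$. Thus $p'$ and $(p^\circ)'$ are multiples of $e_0$.

For the constant function $\sigma=-\pi/4$, the same formulas give

$$p^\circ(\tau)\cdot p(\tau_0)=\tfrac12\big(\cos(\varphi(\tau)-\varphi(\tau_0))-1\big).$$

After division by $(\tau-\tau_0)^2$, this extends continuously to $I^2$ with values in $[-\varepsilon^2/4,0)$. By Taylor's formula, the quotient depends continuously on $\sigma\in C^3(I)$. Hence (14) holds for a good enough approximation, with strict negativity off the diagonal.

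The third coordinate of $p$ is then negative. The generated cone is closed, and has a cross-section bounded by a strictly convex arc and its chord.

Given $v\in\mathbb R^3$, each of $v\cdot p$ and $v\cdot p^\circ$ attains its maximum at an endpoint of $I$ or at a solution of $v\cdot e_0(\tau)=0$. Here we use that $p'$ and $(p^\circ)'$ do not vanish, which holds for constant $\sigma$ and persists under approximation. Both functions are constant on each connected component of that solution set. So both maximizers can be found among finitely many semialgebraic functions of $v$.

The point $v$ lies in the cone exactly when $\max_I v\cdot p^\circ\le0$ and $v$ satisfies the linear inequality of the flat face. Otherwise its projection is the nearer of two points: its projection onto the flat face, and $[v\cdot p]_+\,p$ at a maximizer of $v\cdot p$. All these operations are elementary. □

We use one cone whose angle contains $\log\tau$ and one whose angle contains $\rho$. A semialgebraic constraint couples the two angles, and so recovers the relation $\tau=\exp\rho$.

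**Theorem 6.2.** *For finite $\underline\rho<\overline\rho$, we have $K[\underline\rho,\overline\rho]=\pi(\mathcal K\cap L)$ for a closed convex cone $\mathcal K\subseteq\mathbb R^{15}$ with elementary projection, a linear subspace $L$ and a linear map $\pi$.*

*Proof.* Let $J=[\underline\rho,\overline\rho]$. The target cone is generated by $(1,0,0)$ and the vectors $v(\theta)=(\exp\theta,1,\theta)$, $\theta\in J$. It is also the set of $v=(t,s,r)$ with

$$\underline\rho s\le r\le\overline\rho s,\qquad(-\exp(-\theta),\,1-\theta,\,1)\cdot v\le0\quad(\theta\in J).\tag{15}$$

These are the primal and polar rays of [9, Lemma 4.1].

Put $I_2=[\underline\rho-1,\overline\rho+1]$ and $I_1=\exp(I_2)$. Apply Lemma 6.1, with a common $k$ and a small $\varepsilon$ fixed below, to $b_1(\tau)=\log\tau$ on $I_1$ and $b_2(\rho)=-\rho$ on $I_2$. This gives cones $\mathcal K_i$ and curves $p_i,p_i^\circ$. For $(\tau,\rho,\theta)\in I_1\times I_2\times J$, set

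$$c_1=\log\tau-\theta,\qquad c_2=\theta-\rho,\qquad n_i=p_i^\circ\cos c_i+p_i\sin c_i,$$

where the curves are evaluated at $\tau$ for $i=1$ and at $\rho$ for $i=2$.

The vector $n_i$ is $p_i^\circ$ with the angle $\sigma_i$ replaced by $\sigma_i-c_i=-\pi/4\pm\theta-k\arctan P_i$. It is therefore a semialgebraic function of $\zeta=(\tau,\rho,\tan(\theta/k))$.

We shall choose a semialgebraic set $T$ of such parameters $\zeta$, containing the curve $c=0$, and polynomials $\lambda_1,\lambda_2$ that are positive on $T$. Let $Q\subseteq\mathbb R^9$ consist of all $(v,y_1,y_2)$ with $\underline\rho s\le r\le\overline\rho s$ and

$$(-1/\tau,\,1-\rho,\,1)\cdot v\le\lambda_1\,n_1\cdot y_1+\lambda_2\,n_2\cdot y_2\qquad\text{for all }\zeta\in T.\tag{16}$$

This is a closed convex semialgebraic cone, so $\mathcal K=Q\times\mathcal K_1\times\mathcal K_2$ has an elementary projection. Let $L$ identify $y_i$ with the variable of $\mathcal K_i$, and let $\pi$ return $v$.

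If $y_i\in\mathcal K_i$, the right side of (16) is nonpositive at $c=0$, by (14). Hence every point of $\pi(\mathcal K\cap L)$ satisfies (15).

For the converse it suffices to lift the generators. The vector $(1,0,0)$ lifts with $y_1=y_2=0$. Now use $(\theta,c)$ as coordinates on the parameter set. For $\theta_0\in J$, try

$$v=v(\theta_0),\qquad y_i=\frac{p_i^0}{\lambda_i(\theta_0,0)},\qquad\text{where }p_1^0=p_1(\exp\theta_0),\quad p_2^0=p_2(\theta_0).$$

With $e=\theta-\theta_0$ and $g_i=n_i\cdot p_i^0$, condition (16) reads $W\le0$, where

$$W=1-e-\exp(-e-c_1)+c_2-\sum_{i=1}^2\frac{\lambda_i(\theta,c)}{\lambda_i(\theta_0,0)}\,g_i,\qquad g_i=c_i+O(e^2+\|c\|^2).$$

All estimates are uniform for $\theta,\theta_0\in J$ and $\|c\|\le1$.

Let $W_0$ be $W$ with $\lambda_1=\lambda_2=1$. It vanishes together with its gradient at $e=0$, $c=0$. At $c=0$, (14) gives

$$W_0\le1-e-\exp(-e)+\varepsilon^2\big((\exp\theta-\exp\theta_0)^2+e^2\big).$$

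Fix $\varepsilon$, depending only on $J$, so that this is at most $-\mu e^2$ for some $\mu>0$. Taylor expansion in $c$ then gives constants $M,M'$ with

$$W_0\le-\mu e^2+M|e|\,\|c\|+M\|c\|^2\le-\tfrac\mu2e^2+M'\|c\|^2.$$

As in an augmented Lagrangian, first take $\lambda_i=1+(M'+\mu)c_i$. Then $W=W_0-(M'+\mu)\sum_ic_ig_i$. For a small enough $\eta>0$, we have $\lambda_i\ge\frac12$ and

$$W\le-\tfrac\mu4(e^2+\|c\|^2)\qquad\text{whenever }\|c\|\le\eta.$$

Finally, replace the $\lambda_i$ by polynomials in $\zeta$ that approximate them in $C^1$ on this compact set. The ratios in $W$ change by an arbitrarily small multiple of $|e|+\|c\|$, while $g_i=O(|e|+\|c\|)$. So $W\le0$ persists. For $T$, take a finite union of boxes that covers the curve $c=0$ and lies within $\|c\|\le\eta$. □

Since $K[\underline\rho,\overline\rho]$ is not semialgebraic, neither is $\mathcal K$. Thus "subanalytic" cannot be strengthened to "semialgebraic" in Theorem 2.2, even for convex cones.

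## 7 Conclusion

No conic reformulation of the exponential cone, in any dimension or inner product, replaces the root-finding problem (2) by an elementary formula. Such a reformulation exists once the ratio $r/s$ is given a fixed finite bracket. That construction is an existence result only. Projection onto its cone $Q$ requires solving polynomial equations whose degrees we have not bounded, and we do not propose it as a competitor to [9].

Two extensions are not settled here. The proof of Theorem 2.2 needs each step of a formula to have an input determined algebraically by the earlier steps, so it does not cover the Lambert $W$ function. Moreover, Corollary 2.4 uses homogeneity to pass from bounded to global information. It leaves open lifts over convex sets that are not cones, in which the auxiliary variables may become unbounded.
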